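# A Short Proof of the Multiplicity of Market Conjectural Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that believes its trades move prices may see that belief confirmed, even though it is wrong about trades it never makes. Wellman and Hu express this in a multiplicity theorem: an exchange economy in which one agent may hold linear price conjectures has infinitely many price-ratified conjectural equilibria. Their argument starts from a competitive equilibrium and applies the implicit function theorem. We give a proof that takes no derivatives and cites only Kakutani's theorem. It shows that every choice of nonnegative slopes occurs in some equilibrium with normalized prices. We assume closed convex consumption sets, interior endowments, and continuous, quasiconcave, locally nonsatiated utilities. These are standard conditions for the existence of competitive equilibrium, which the original argument presupposes. The original statement lists only quasiconcavity and twice differentiability, and we show that it is false without some further assumption.

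**Keywords:** conjectural equilibrium, exchange economy, multiagent learning, fixed point

## 1. Introduction

A trader who learns from market prices sees the consequences only of the trades it makes. Its model of the market can therefore fit every observation and still be mistaken. Wellman and Hu (1998) study the resting points of such learning, called *conjectural equilibria*. In their experiments, the point reached depends on the learner's initial estimate of its own effect on prices.

### 1.1. The Multiplicity Theorem

Their main theoretical result (Theorem 3 of that paper) accounts for this dependence. Suppose that utilities are quasiconcave and twice differentiable, that every agent may hold constant price conjectures, and that some agent may hold linear ones. The theorem asserts that there are then infinitely many price-ratified market conjectural equilibria.

The original argument has four ingredients:

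- the existence of a competitive equilibrium, itself a fixed-point theorem;
- single-valued demand functions, including one for an agent with a quadratic budget constraint;
- differentiability of these functions;
- the implicit function theorem, used to solve for a conjecture that supports each nearby price.

The argument does not check the rank condition of the implicit function theorem, or that the resulting slopes are nonnegative, as the model requires.

### 1.2. A Proof by Fixing the Slopes

We fix the slopes and let the prices adjust. Each agent is given the conjecture of the prescribed slope that passes through the current price and its current trade. Ratification then holds by construction, and the conjectured budget set is convex. The classical fixed-point argument for competitive equilibrium now works for every slope at once. That argument was already needed for the first ingredient above, and the other three disappear.

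We establish the following:

1. With closed convex consumption sets, interior endowments, and continuous, quasiconcave, locally nonsatiated utilities, every profile of nonnegative slopes occurs in a normalized equilibrium (Theorem 2). This is our proof of the multiplicity theorem.

2. The same argument handles boundary endowments when all nonnegative bundles are feasible, utilities are also strictly increasing, and mild ownership conditions hold (Theorem 3).

3. The two hypotheses printed in the original statement do not guarantee even one equilibrium (Example 1). Adding only that a competitive equilibrium exists makes the statement true if rescaled prices count as different (Theorem 1), but not otherwise (Example 2).

## 2. Market Framework

### 2.1. Economies and Conjectures

An exchange economy $E$ has $m$ goods and $n$ agents. Agent $i$ has a consumption set $X^i\subseteq\Re^m_+$, a utility function $U^i:X^i\to\Re$, and an endowment $e^i\in\Re^m_+$. We work with trades, writing

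$$Z^i=X^i-e^i,\qquad u^i(y)=U^i(e^i+y).$$

A utility function is *locally nonsatiated* if it has no local maximum on its domain. Juxtaposed vectors, as in $\beta y$, are multiplied coordinate by coordinate, and a dot denotes the inner product. The price simplex is $\Delta=\{P\in\Re^m_+:\sum_jP_j=1\}$.

*Definition 1.* A *linear conjecture* with slope $\beta\in\Re^m_+$ is a function $C(y)=\alpha+\beta y$, giving the prices an agent expects if it submits the trade $y$. It is *constant* if $\beta=0$.[1]

The next definition combines Definitions 4 and 5 of Wellman and Hu.

*Definition 2.* A profile $(C^1,\dots,C^n)$ is a *price-ratified market conjectural equilibrium*, or simply an *equilibrium*, if there are $P\in\Re^m_+$ and trades $z^i\in Z^i$ such that

1. each $z^i$ maximizes $u^i(y)$ over the $y\in Z^i$ with $C^i(y)\cdot y=0$,
2. $C^i(z^i)=P$ for each $i$, and
3. $\sum_i z^i\le 0$.

The equilibrium is *normalized* if $P\in\Delta$.

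### 2.2. Counting Equilibria

A *competitive equilibrium* is a price vector $P^*\in\Re^m_+$ together with trades $z^i$ that sum to zero, each maximizing $u^i$ subject to $P^*\cdot y\le0$. The original proof begins by taking one. If profiles are counted literally, nothing more is needed.

**THEOREM 1** *Suppose $E$ has a competitive equilibrium, all agents may form constant conjectures, and agent 1 may form linear ones. Then $E$ has infinitely many equilibria, not necessarily normalized.*

**Proof:** The numbers $P^*\cdot z^i$ are nonpositive and sum to zero, so all vanish. If $P^*\neq0$, let every agent conjecture $tP^*$, for any $t>0$. If $P^*=0$, each $z^i$ is a global maximizer. In that case take $C^1(y)=\beta(y-z^1)$, for any $\beta\ge0$, and $C^i=0$ for $i\ne1$. ∎

A change of units explains nothing about learning, and the original proof excludes it by removing one degree of freedom from the prices. The substance of the theorem is that there are infinitely many *normalized* equilibria. We now prove this, without using Theorem 1.

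## 3. Theoretical Analysis

### 3.1. An Equilibrium for Every Slope

We use the following result (Kakutani, 1941). Let $S$ be a nonempty compact convex subset of a Euclidean space. If $\Phi$ assigns to each $s\in S$ a nonempty convex subset of $S$, and has closed graph, then $s\in\Phi(s)$ for some $s$.

**THEOREM 2** *Suppose each $X^i$ is closed and convex with $e^i$ in its interior, and each $U^i$ is continuous, quasiconcave, and locally nonsatiated. Then for any $\beta^1,\dots,\beta^n\in\Re^m_+$, there is a normalized equilibrium in which each $C^i$ is linear with slope $\beta^i$.*

*In particular, if all agents may form constant conjectures and at least one may form linear conjectures, then $E$ has a continuum of normalized equilibria.*

**Proof:** For a *state* $s=(P,z^1,\dots,z^n)\in\Delta\times\prod_iZ^i$, define a conjecture and its cost function by

$$C^i_s(y)=P+\beta^i(y-z^i),\qquad c^i_s(y)=C^i_s(y)\cdot y.$$

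Thus $C^i_s(z^i)=P$ in every state. The cost is continuous in $(s,y)$ and convex in $y$, with $c^i_s(0)=0$ and $c^i_s(z^i)=P\cdot z^i$.

*Step 1: a fixed point.* For a positive integer $r$, let $Z^i_r=\{y\in Z^i: y_j\le r\text{ for all }j\}$. This set is compact and convex, and contains $0$. For $s\in S_r=\Delta\times\prod_iZ^i_r$, let $\Phi(s)$ consist of all $(Q,x^1,\dots,x^n)\in S_r$ such that

- (a) $Q$ maximizes $Q\cdot\sum_iz^i$ over $\Delta$;
- (b) $c^i_s(x^i)\le0$ for each $i$;
- (c) for each $i$ and each $y\in Z^i_r$, either $c^i_s(y)\ge0$ or $u^i(x^i)\ge u^i(y)$.

The set $\Phi(s)$ is nonempty, since $x^i$ can be a maximizer of $u^i$ on the nonempty compact set $\{y\in Z^i_r:c^i_s(y)\le0\}$. It is convex, since $c^i_s$ is convex and $u^i$ is quasiconcave. The graph is closed, since (a), (b), and each instance of (c) are closed conditions. Hence $\Phi$ has a fixed point $s_r$.

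*Step 2: feasibility.* At $s_r$, condition (b) reads $P\cdot z^i\le0$. By (a), every coordinate of $\sum_iz^i$ is at most $P\cdot\sum_iz^i\le0$. Therefore

$$\sum_iz^i\le0,\qquad P\cdot z^i\le0\ \text{ for all } i.\tag{1}$$

It follows that $-e^i\le z^i\le\sum_ke^k$, whatever the value of $r$. So a subsequence of $(s_r)$ converges to a state $s=(P,z^1,\dots,z^n)$, which also satisfies (1). Any $y\in Z^i$ with $c^i_s(y)<0$ lies in $Z^i_r$ and has $c^i_{s_r}(y)<0$ far enough along this subsequence. Passing to the limit in (c) gives

$$u^i(z^i)\ge u^i(y)\quad\text{for all }y\in Z^i\text{ with }c^i_s(y)<0.\tag{2}$$

*Step 3: optimality.* Fix an agent and drop its superscript. Some $w\in Z$ has negative cost. If $\beta z\ne0$, take $w=z/2$, for which

$$c_s(w)=\tfrac12P\cdot z-\tfrac14\textstyle\sum_j\beta_jz_j^2<0.$$

If $\beta z=0$, take $w=-\varepsilon e$ with $\varepsilon>0$ small. Since $e$ is interior to $X\subseteq\Re^m_+$, we have $w\in Z$ and $P\cdot e>0$, so

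$$c_s(w)=-\varepsilon P\cdot e+\varepsilon^2\textstyle\sum_j\beta_je_j^2<0.$$

Now let $y\in Z$ satisfy $c_s(y)\le0$. By convexity, $(1-t)y+tw$ has negative cost for $0<t\le1$. Applying (2) and letting $t\to0$ gives $u(z)\ge u(y)$.

*Step 4: the budget binds.* If $c_s(z)<0$, then (2) makes $z$ a local maximum of $u$, contrary to hypothesis. So $c_s(z)=0$, and $(C^1_s,\dots,C^n_s)$ satisfies Definition 2.

For the last assertion, let the slope of an agent with linear conjectures range over $\Re^m_+$, and set the other slopes to zero. Different slopes give different profiles.[2] ∎

Local nonsatiation enters only in Step 4. It can be omitted if the budget constraint is read as $C^i(y)\cdot y\le0$, as it is in Wellman and Hu's description of the strategic agent's problem.

### 3.2. Boundary Endowments

Another familiar setting for competitive equilibrium allows agents to own only some of the goods, and asks for monotonicity in return. The proof needs only a short addition.

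**THEOREM 3** *Suppose each $X^i=\Re^m_+$, and each $U^i$ is continuous, quasiconcave, and strictly increasing in every good. Suppose also that every good is owned by someone, and that $e^k_l>0$ for some agent $k\neq1$ and good $l$. Then for every $\beta\in\Re^m_+$ with $\beta_l=0$, there is a normalized equilibrium in which agent 1 has slope $\beta$ and the others have constant conjectures. For $m\ge2$, these form a continuum.*

**Proof:** Steps 1 and 2 need only $e^i\in X^i$, so they again produce a state $s$. Step 3 applies to any agent with $P\cdot e^i>0$, and there is at least one. That agent is optimizing, and it expects to buy any amount of good $l$ at price $P_l$. Strict monotonicity forces $P_l>0$. Then $P\cdot e^k>0$, so agent $k$ is optimizing at the constant prices $P$, and all prices must be positive.

Step 3 now covers every agent with $e^i\ne0$. An agent with $e^i=0$ has $z^i=0$ by (1), and every other trade available to it has positive cost. Step 4 is unchanged. ∎

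Giving agent 1 no endowment here yields a competitive equilibrium, with free disposal, of the remaining agents. Any proof at this level of generality must therefore establish or cite such an existence result.

### 3.3. Distinct Outcomes

The multiplicity theorem counts profiles of conjectures. In smooth economies, we can also tell when the resulting trades differ.

**THEOREM 4** *Consider a normalized equilibrium in which agent 1 has slope $(b,\dots,b)$. Suppose $e^1+z^1$ is interior to $X^1$, and $U^1$ is differentiable there with gradient $g\neq0$. If $z^1\ne0$, then $z^1$ determines both $P$ and $b$. If $z^1=0$, then $P$ is proportional to $g$.*

**Proof:** The gradient of agent 1's cost function at $z^1$ is $P+bz^1$. This is nonzero, because $P\ne0$ and $P\cdot z^1=0$. The Lagrange condition gives $g=\lambda(P+bz^1)$ with $\lambda\ne0$, which settles the case $z^1=0$. Otherwise, $\lambda bz^1$ and $\lambda P$ are the components of $g$ parallel and orthogonal to $z^1$. The second determines $\lambda$ and $P$, since $P\in\Delta$. The first then determines $b$. ∎

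Consider the six-agent economy in Wellman and Hu's experiments, with agent 1 strategic and utility written in the equivalent form $x_1x_2x_3$. Theorem 2 gives an equilibrium for each $b\ge0$. Prices are positive, so markets clear exactly. Consumption is interior, since each agent does at least as well as at its endowment.

If $z^1=0$, Theorem 4 makes $(1/P_j)_j$ proportional to $e^1=(231,543,23)$. Market clearing among the other five agents makes it proportional to their total endowment, $(852,520,673)$. These are incompatible, so $z^1\ne0$, and different values of $b$ give different allocations. They also give different prices, because $P$ determines the competitive agents' demands and hence $z^1$.

## 4. Limits of the Theorem

Three examples explain the form of our statements. Each has two goods, and only agent 1 may form nonconstant conjectures. Consumption sets are $\Re^2_+$ unless specified. The first shows that the printed hypotheses do not suffice.

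*Example 1.* Agents 1 and 3 have endowment $(0,1)$ and utility $x_2$. Agent 2 has endowment $(1,1)$ and utility $x_1$. Agent 2 has an optimum only if $P_1>0$, and agent 3 only if $P_2>0$. But then $z^2_1=P_2/P_1>0$, while the other agents have none of good 1 to sell. There is no equilibrium, although all utilities are linear.

The second shows that existence of a competitive equilibrium does not suffice once prices are normalized.

*Example 2.* Agent 1 has endowment $(2,1)$ and utility $x_1+x_2$. Agent 2 has endowment $(1,1)$, utility $x_1$, and consumption set $\{x\in\Re^2_+:x_1\ge2\}$. Agent 2 has an optimum only if $0<P_1\le P_2$, and it is $z^2=(\rho,-1)$ with $\rho=P_2/P_1\ge1$. In equilibrium, $z^1=(-\rho,1)$. Since agent 1 could decline to trade, $\rho\le1$, and so $P=(\frac12,\frac12)$.

The Lagrange condition makes $P+\beta z^1=(\frac12-\beta_1,\frac12+\beta_2)$ proportional to $(1,1)$, so $\beta=0$. These prices and trades form a competitive equilibrium, and it supplies the only normalized equilibrium.

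The original proof also claims that every price near a competitive one ratifies some equilibrium. This claim is not part of the theorem, and with nonnegative slopes it is false.

*Example 3.* Two agents have utility $x_1x_2$, with $e^1=(3,1)$ and $e^2=(1,3)$. Scale prices as $(p,1)$, so that $p=1$ is competitive. For $p$ near 1, market clearing leaves agent 1 with the bundle $\big(\frac{7p-3}{2p},\frac{5-p}{2}\big)$, selling good 1 and buying good 2. Its Lagrange condition is

$$\frac{p(5-p)}{7p-3}=\frac{p+\beta_1z^1_1}{1+\beta_2z^1_2}\le p,$$

which forces $p\ge1$. No price slightly below the competitive one is ratified.

## 5. Related Work

The closest antecedent of our argument is Negishi's (1961) existence theorem for monopolistic competition. His firms perceive linear demand curves passing through the current state, and equilibrium is obtained as a fixed point. Dehez, Drèze, and Suzuki (2003) relax his assumptions. Hahn (1977, 1978) developed conjectural equilibrium for market economies, with agents whose price conjectures depend on their trades. Anchoring conjectures at the current state is an idea from this literature, and Theorem 2 can be viewed as a version of Negishi's theorem for consumers.

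The remaining devices are classical. The price player in (a) is that of Arrow and Debreu (1954). Comparing only with strictly cheaper trades, and then using a cheaper point to obtain optimality, is the quasi-equilibrium method (Debreu, 1962). Example 1 is a variant of Arrow's (1951) exceptional case. Our contribution is to show that these devices give the Wellman–Hu theorem directly, and to supply hypotheses under which it is correct. We know of no earlier proof of that theorem besides the original.

Su and van der Schaar (2009) use anchored linear beliefs in a class of communication games. They solve explicitly for slopes that support a given outcome, which Example 3 shows is not always possible in a market. Weretka (2011) determines price impacts endogenously, from the responses of the other traders, and obtains generic local uniqueness.

## 6. Conclusion

Ratification tests a conjecture at a single point. Under the conditions of Theorem 2, that test excludes no nonnegative slope, since the fixed-point argument that produces a competitive equilibrium works equally well for each of them. Whether a given learning rule converges, and to which of these equilibria, is a separate question that our argument does not address.

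## Notes

1. The restriction $\beta\ge0$ is Wellman and Hu's, from their Equation (4). They also describe conjectures as taking values in $\Re^m_+$. No nonconstant linear function does so everywhere, and, as in their treatment of linear conjectures, we require this only at the chosen trade.

2. For $n\ge2$, no two of these profiles are proportional, since a competitive agent's conjecture is a point of $\Delta$. For $m\ge2$, a continuum remains if we also require the slope to vanish on a designated numeraire good.

## References

Arrow, K.J. (1951). An extension of the basic theorems of classical welfare economics. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, (pp. 507–532).

Arrow, K.J. & Debreu, G. (1954). Existence of an equilibrium for a competitive economy. *Econometrica*, 22, 265–290.

Debreu, G. (1962). New concepts and techniques for equilibrium analysis. *International Economic Review*, 3, 257–273.

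Dehez, P., Drèze, J.H. & Suzuki, T. (2003). Imperfect competition à la Negishi, also with fixed costs. *Journal of Mathematical Economics*, 39, 219–237.

Hahn, F.H. (1977). Exercises in conjectural equilibria. *Scandinavian Journal of Economics*, 79, 210–226.

Hahn, F.H. (1978). On non-Walrasian equilibria. *Review of Economic Studies*, 45, 1–17.

Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8, 457–459.

Negishi, T. (1961). Monopolistic competition and general equilibrium. *Review of Economic Studies*, 28, 196–201.

Su, Y. & van der Schaar, M. (2009). Linearly coupled communication games. arXiv:0908.1613.

Wellman, M.P. & Hu, J. (1998). Conjectural equilibrium in multiagent learning. *Machine Learning*, 33, 179–200.

Weretka, M. (2011). Endogenous market power. *Journal of Economic Theory*, 146, 2281–2306.
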